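# Dimension-Free Bounds for the Nearest Neighbor Risk of Normal Classes with a Common Covariance

Claude

*Autonomous unpublished manuscript*

## Summary

The risk $R_m$ of the nearest neighbor rule is classically compared with the Cover–Hart value $R_\infty$ by an asymptotic expansion or by covering the support. Rizk observed that both methods run into difficulties for normal classes.

We consider two normal classes with a common nondegenerate covariance in a separable Banach space. We prove three inequalities whose constants do not depend on the sample size, the dimension or the norm.

1. Every linear functional of the noise of the nearest neighbor has a normal tail, with an arbitrarily small loss in the exponent.
2. Up to the probability that the nearest neighbor distance $d_m$ exceeds $r$, the risk is exponentially small in the squared Mahalanobis distance that remains when one mean is moved by $r$.
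3. If the Mahalanobis distance is finite and $m\ge3$, then $|R_m-R_\infty|\le K\,\omega(\sqrt{Ed_m^2})^2$. Here $\omega$ is the modulus of continuity of the discriminant on the ellipsoid of concentration, and $K$ depends only on the Mahalanobis distance and the priors.

Rates follow from the covering numbers of this ellipsoid. Examples show that the square in the third bound cannot be improved.

## 1 Introduction and Model

Let a pattern $X$ take values in a separable Banach space $(\chi,\|\cdot\|)$, and let its class $\theta\in\{1,2\}$ have prior probabilities $p_1,p_2>0$. Put $\eta=P(\theta=2\mid X)$. The Bayes risk and the Cover–Hart value are
$$R^\star=E\min(\eta,1-\eta),\qquad R_\infty=2E\,\eta(1-\eta).$$
Throughout, the classes are normal with a common covariance:
$$X=a_\theta+\xi,\qquad h=a_2-a_1 .$$
The noise $\xi$ is independent of $\theta$ and has a centered Gaussian law $\gamma$ whose support is $\chi\ne\{0\}$.

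We use the following standard facts [5]. The Cameron–Martin space $H$ of $\gamma$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, is dense in $\chi$. Its unit ball $\mathcal K$, the *ellipsoid of concentration*, is compact in $\chi$. Each $e\in H$ defines a measurable linear functional $\hat e$ that equals $\langle e,\cdot\rangle$ on $H$, and $\hat e(\xi)$ has law $N(0,|e|^2)$. Every $\ell\in\chi^*$ is of this form, and the corresponding $e$ are dense in $H$. We write $\|\ell\|_*$ for the dual norm. If $h\notin H$, the classes are mutually singular and $R^\star=R_\infty=0$.

For $\chi=\mathbb R^d$ and covariance matrix $\Sigma$, we simply have $|e|^2=e^\top\Sigma^{-1}e$ and $\hat e(x)=e^\top\Sigma^{-1}x$.

### 1.1 Nearest Neighbor Procedure

Let $(X^{(j)},\theta^{(j)})$, $1\le j\le m$, be independent copies of $(X,\theta)$. Let $X'$ be the training pattern closest to $X$, with class $\theta'$ and noise $\xi'=X'-a_{\theta'}$. Put
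$$R_m=P(\theta'\ne\theta),\qquad d_m=\|X-X'\|.$$
Write $B(x,r)$ for the closed ball. The function $r\mapsto\gamma(B(x,r))$ is positive and log-concave on $(0,\infty)$, hence continuous, and $\gamma$ has no atoms. So ties have probability zero.

#### 1.1.1 Definition

For $r>0$ let
$$\Delta(r)=\inf\{|f|:\ f\in H,\ \|h-f\|\le r\}.$$
If $0\neq h\in H$, let $\Delta=|h|$ be the Mahalanobis distance, let $u=h/\Delta$, and put
$$\omega(r)=\sup\{\langle u,f\rangle:\ f\in\mathcal K,\ \|f\|\le r\}.$$

The quantity $\Delta(r)$ also governs the optimal risk under adversarial perturbations [4]. The function $\omega$ is the modulus of continuity used in optimal recovery [13].

### 1.2 Literature Review

Cover and Hart [10] obtained the limit $R_\infty$ under continuity assumptions. For smooth densities with bounded support in $\mathbb R^d$, the difference $R_m-R_\infty$ is $O(m^{-2/d})$, the order of the *squared* nearest neighbor distance. This is due to Cover [9], Psaltis, Snapp and Venkatesh [22], and Snapp and Venkatesh [24].

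Second-order bounds for related statistics were given by Viel, Truquet and Yamane [27] and by Azadkia, Chen and Han [1], again for compact support. Unbounded support has been treated for rules with a growing number of neighbors [6], [14] and for matching estimators [26]. In all these results the dimension is fixed.

Kulkarni and Posner [16] worked in metric spaces. Their bound is of first order in $d_m$ and requires a Hölder continuous posterior. They estimate $d_m$ by covering a totally bounded support.

Our starting point is the thesis of Rizk [23]. He expanded the conditional risk for unbounded support and found that, for two normal densities on the line, the coefficient of the $m^{-2}$ term is not integrable. He then turned to nearest neighbor distances, and left open how covering numbers could be used for unbounded support.

In infinite dimension even convergence is delicate, because Lebesgue's density theorem can fail for Gaussian measures (Preiss [20]). See Cérou and Guyader [7] for the consequences for nearest neighbor rules, and [28], [29] for recent work on differentiation. Baíllo, Cuevas and Cuesta-Albertos [2] proved consistency for certain Gaussian processes with triangular covariances, whose likelihood ratios have explicit continuous versions. The Bayes rule for a general $h$ is described in [3]. Distances to the nearest of $m$ Gaussian points were studied in [11], [12].

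### 1.3 Results of the Work

The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants depending only on $\alpha$. Let $0<\alpha<1$.

**A** (Theorem 3.2.1). For all $m\ge1$, $t\ge0$ and $e\in H$ with $|e|=1$,
$$P(\hat e(\xi')>t)\le C_\alpha e^{-\alpha t^2/2}.$$

**B** (Theorem 5.1.1). For all $m\ge1$, $r>0$ and $h\in\chi$,
$$R_m\le C_\alpha e^{-\alpha\Delta(r)^2/8}+P(d_m>r).$$

**C** (Theorem 5.2.1). If $0\ne h\in H$ and $m\ge3$, then with $\kappa=\log(p_2/p_1)$,
$$|R_m-R_\infty|\le C(1+\Delta^2)(1+\Delta^2+|\kappa|)\;\omega\Big(\sqrt{Ed_m^2}\Big)^2 .$$

A union bound gives A with a factor $m$. Stone's lemma [25] gives it with a factor exponential in the dimension. Result A removes both factors, in every norm.

Result B is a finite-sample form of the Cover–Hart inequality. Result C extends the second-order law to normal classes in every dimension and norm. It needs no continuity of the posterior on $\chi$. In Section 5.3 the compact set $\mathcal K$ takes the place of the support, which answers Rizk's question about covering numbers for this model.

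We know of no earlier bounds of these types that are uniform in the dimension and the norm. We do not claim that B and C give the exact order for each individual norm. Section 5.4 gives lower bounds for a family of norms.

Chapters 2 and 3 prove A. Chapter 4 removes the first-order term of the risk by a reflection, and Chapter 5 combines the two.

### 1.4 The Finite Sample Risk

Suppose $0\ne h\in H$, and translate so that $a_1=-h/2$ and $a_2=h/2$. Write
$$X=Tu+W,\qquad T=\hat u(X).$$
Then $W$ is symmetric and independent of $(T,\theta)$. The density of $T$ is
$$\nu(t)=\text{const}\cdot e^{-t^2/2}\big(p_1e^{-\Delta t/2}+p_2e^{\Delta t/2}\big).\tag{1.4.1}$$
The posterior is a function of $T$, namely $\eta(t)=(1+e^{-\Delta t-\kappa})^{-1}$.

Put $\delta=\hat u(X')-\hat u(X)$. Given the patterns, the labels are independent, so
$$R_m-R_\infty=E\big[(1-2\eta(T))\,(\eta(T+\delta)-\eta(T))\big].\tag{1.4.2}$$

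## 2 Gaussian Integrals over Level Sets

The radius of a nearest neighbor ball depends on its center. In this chapter we develop a way to pass from fixed radii to such radii.

Functions are defined on $\mathbb R^n$ with the standard normal law, and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_q$ for the $L^q$ norm and put $\|g\|_{1,p}=\|g\|_p+\|\nabla g\|_p$. No constant depends on $n$.

We use two standard tools [5]. Gaussian concentration states that $P(f>Ef+t)\le e^{-t^2/2}$ for 1-Lipschitz $f$. The Poincaré inequalities state that
$$\operatorname{Var}f\le E|\nabla f|^2,\qquad \|f-Ef\|_q\le C_q\|\nabla f\|_q .$$

### 2.1 A Single Level Set

#### 2.1.1 Lemma

Let $f\ge0$ be smooth with $\nabla^2f\le I$. Then
$$|\nabla f|^2\le2f,\qquad \operatorname{Var}f\le2Ef,\qquad \|f\|_q\le C_q(1+Ef).$$
If $Ef=1$, then $Ee^{\beta f}\le C_\beta$ for $0<\beta<1$.

**Proof:** Taylor's formula gives
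$$0\le f(x-\nabla f(x))\le f(x)-\tfrac12|\nabla f(x)|^2.$$
Hence $\sqrt{2f}$ is 1-Lipschitz, and its mean is at most $\sqrt{2Ef}$. The remaining assertions follow from the Poincaré and concentration inequalities. ∎

The next proof uses an integration by parts in the style of Nourdin and Viens [18]. The role of the Hessian is related to Chatterjee's second-order Poincaré inequalities [8].

#### 2.1.2 Lemma

Let $\Psi$ be smooth with $-I\le\nabla^2\Psi\le I$, and put $w=1+\sqrt{\operatorname{Var}\Psi}$. For $p>1$, $a\in\mathbb R$ and smooth $g\ge0$,
$$E\big[g\,1\{|\Psi-a|\le1\}\big]\le C_p\|g\|_{1,p}\,\frac{w}{w^2+(a-E\Psi)^2}.$$

**Proof:** We may assume $\|g\|_{1,p}<\infty$. Realize the normal vector as $B_1$, where $(B_t)$ is a Brownian motion with filtration $(\mathcal F_t)$. Put $\bar\Psi=\Psi-E\Psi$, $\sigma^2=\operatorname{Var}\Psi$, and
$$M_t=E[\nabla\Psi(B_1)\mid\mathcal F_t],\qquad U_t=\int_0^tM_s\,ds,\qquad Q^2=\int_0^1|M_t|^2dt .$$
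The Clark–Ocone formula gives $\bar\Psi=\int_0^1\langle M_t,dB_t\rangle$ and $dM_t=J_t\,dB_t$. Here $J_t=E[\nabla^2\Psi(B_1)\mid\mathcal F_t]$ has operator norm at most 1. Note that $|U_t|\le Q$.

(i) *Moment bounds.* Let $\sigma_t^2=E|M_t|^2$, so that $\int_0^1\sigma_t^2dt=\sigma^2$. Since $|M_t|$ is a 1-Lipschitz function of $B_t$, we have $\||M_t|-\sigma_t\|_q\le C_q$. Moreover
$$|Q-\sigma|^2\le\int_0^1(|M_t|-\sigma_t)^2dt .$$
Minkowski's inequality therefore gives $\|Q-w\|_q\le C_q$ for $q\ge2$. By Itô's formula,
$$\Gamma:=\langle\nabla\Psi(B_1),U_1\rangle=Q^2+\int_0^1\langle U_t,J_t\,dB_t\rangle .$$
Both this stochastic integral and the one representing $\bar\Psi$ have quadratic variation at most $Q^2$. By the Burkholder–Davis–Gundy inequality,
$$Y:=|w^2-\Gamma|+|\bar\Psi|+Q\quad\text{satisfies}\quad\|Y\|_q\le C_qw.\tag{2.1.1}$$

(ii) *Integration by parts.* For smooth compactly supported $F$, the Clark–Ocone formula and Itô's isometry give
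$$E[\bar\Psi F]=E\langle\nabla F,U_1\rangle.$$
By density and (2.1.1), this holds whenever $\|F\|_{1,p'}<\infty$ for some $p'>1$.

Choose a smooth function $\zeta$ with
$$\zeta(E\Psi)=0,\qquad 1_{[a-1,a+1]}\le\zeta'\le1_{[a-2,a+2]}.$$
Then $|\zeta|\le4$. Taking $F=\zeta(\Psi)g$ yields
$$w^2E[\zeta'(\Psi)g]=E\big[\zeta'(\Psi)g\,(w^2-\Gamma)+\zeta(\Psi)g\bar\Psi-\zeta(\Psi)\langle\nabla g,U_1\rangle\big].$$

Put $\bar a=a-E\Psi$. Both $\zeta(\Psi)$ and $\zeta'(\Psi)$ vanish unless $|\bar a|\le|\bar\Psi|+2$. On that event, $w^2+\bar a^2\le9(w^2+\bar\Psi^2)$. Consequently
$$w^2E[\zeta'(\Psi)g]\le\frac{36}{w^2+\bar a^2}\,E\big[(g+|\nabla g|)\,Y\,(w^2+\bar\Psi^2)\big].$$
By Hölder's inequality and (2.1.1), the last expectation is at most $C_p\|g\|_{1,p}w^3$. ∎

### 2.2 An Increasing Family

#### 2.2.1 Lemma

Let $0=\Psi_0\le\Psi_1\le\cdots$ be smooth functions with $0\le\nabla^2\Psi_v\le I$ and $E\Psi_v=v$. For $s\ge0$, $p>1$ and smooth $g_v\ge0$,
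$$\sum_{v\ge0}E\big[g_v\,1\{\Psi_v\le s<\Psi_{v+1}\}\big]\le C_p\sup_v\|g_v\|_{1,p}.$$

**Proof:** Put $w_v=1+\sqrt{\operatorname{Var}\Psi_v}$. Lemma 2.1.1, applied to differences of the $\Psi_v$, gives
$$|w_v-w_{v'}|\le\sqrt{2|v-v'|}.$$
We first show that for every real $a$,
$$\sum_{v\ge0}\frac{w_v}{w_v^2+(a-v)^2}\le C.\tag{2.2.1}$$
Let $v_0$ be a nonnegative integer nearest to $a$. Write $w=w_{v_0}$ and $k=|v-v_0|$, so that $|a-v|\ge k/2$.

- If $k\le w^2/8$, then $w/2\le w_v\le3w/2$, and the term is at most $Cw/(w^2+k^2)$.
- If $k>w^2/8$, then $w_v\le C\sqrt k$, and the term is at most $Ck^{-3/2}$.

Since $w\ge1$, summation proves (2.2.1).

Now let $D_v=\Psi_{v+1}-\Psi_v$. On the event $\Psi_v\le s<\Psi_{v+1}$, the integer $j=\lfloor s-\Psi_v\rfloor$ lies in $[0,D_v]$. Hence
$$1\{\Psi_v\le s<\Psi_{v+1}\}\le\sum_{j\ge0}\frac{(1+D_v)^2}{(1+j)^2}\,1\{|\Psi_v-(s-j)|\le1\}.$$
Put $p'=(1+p)/2$. Lemma 2.1.1 and Hölder's inequality give
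$$\|(1+D_v)^2g_v\|_{1,p'}\le C_p\|g_v\|_{1,p}.$$
Apply Lemma 2.1.2 to $(1+D_v)^2g_v$, with exponent $p'$ and $a=s-j$. Then sum over $v$ by (2.2.1), and finally over $j$. ∎

## 3 The Noise of the Nearest Neighbor

### 3.1 Shifting a Ball of Prescribed Probability

In this section $\gamma$ is the standard normal law on $\mathbb R^n$, and $\|\cdot\|$ is an arbitrary norm. Put
$$L(x,r)=-\log\gamma(B(x,r)).$$
This is the random small ball function of Dereich and Lifshits [12], who proved a Lipschitz estimate for it.

The function $L(\cdot,r)$ is smooth and even. It is convex by Prékopa's theorem [21], which states that marginals of log-concave functions are log-concave. Also
$$\frac{|x|^2}{2}-L(x,r)=\log\int_{B(0,r)}e^{-\langle x,z\rangle}\gamma(dz)$$
is convex in $x$. Thus
$$0\le\nabla_x^2L\le I.\tag{3.1.1}$$

By Anderson's inequality, shifting a centered ball cannot increase its probability. The next lemma is an averaged counterpart for balls with a random center.

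#### 3.1.1 Lemma

Let $0<\lambda\le1$, and define $\rho(x)\in(0,\infty]$ by $\gamma(B(x,\rho(x)))=\lambda$. For every $z\in\mathbb R^n$ and $0<\alpha<1$,
$$E\left[\left(\frac{\gamma(B(\xi-z,\rho(\xi)))}{\lambda}\right)^{\alpha}\right]\le C_\alpha .$$

**Proof:** (i) *Reduction to fixed radii.* By monotone and dominated convergence, $r\mapsto EL(\xi,r)$ decreases continuously from $\infty$ to $0$. For $v\ge1$ choose $r_v$ with $EL(\xi,r_v)=v$, and let $L_v=L(\cdot,r_v)$. Put $r_0=\infty$ and $L_0=0$. Then $r_v\downarrow0$, so $L_v\uparrow\infty$ pointwise.

Let $s=-\log\lambda$. On the set $L_v\le s<L_{v+1}$ we have $\rho\le r_v$. There the ratio in the lemma is at most $e^{Z_v}$, where
$$Z_v(x)=L_{v+1}(x)-L_v(x-z).$$
Choose $1<p<p'<p''<1/\alpha$, depending only on $\alpha$. By Lemma 2.2.1 it suffices to prove
$$\|e^{\alpha Z_v}\|_{1,p}\le C_\alpha\quad\text{for all }v\text{ and }z.\tag{3.1.2}$$
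Fix $v$, and write $Z=Z_v$ and $D=L_{v+1}-L_v$.

(ii) *An exponential moment.* Let $0<\beta<1$. By (3.1.1), the function
$$(x,z)\longmapsto\exp\big(\beta L_{v+1}(x)-|x|^2/2-\beta L_v(x-z)\big)$$
is jointly log-concave and integrable in $x$. It is unchanged when $(x,z)$ is replaced by $(-x,-z)$. By Prékopa's theorem, $Ee^{\beta Z}$ is an even log-concave function of $z$, so it is largest at $z=0$. Lemma 2.1.1 gives
$$Ee^{\beta Z}\le Ee^{\beta D}\le C_\beta.\tag{3.1.3}$$

(iii) *The gradient.* Put
$$S(x)=L_v(x+z)+L_v(x-z)-2L_v(x),\qquad b=EL_v(\xi-z)-v.$$
Then $S\ge0$ and $\nabla^2S\le2I$. By symmetry $ES=2b$, so $b\ge0$. Lemma 2.1.1 gives $\|S\|_q\le C_q(1+b)$.

Let $G=\nabla L_v(x-z)-\nabla L_v(x)$. For every $y$, convexity and (3.1.1) give
$$0\le L_v(x-z+2y)+L_v(x+z)-2L_v(x+y)\le S(x)+2\langle G,y\rangle+2|y|^2 .$$
The choice $y=-G/2$ shows that $|G|^2\le2S$. Since $\nabla Z=\nabla D-G$, we obtain
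$$\|\nabla Z\|_q\le C_q\sqrt{1+b}.\tag{3.1.4}$$

(iv) *Conclusion.* The gradient bound grows with $b$, but the mean $EZ=1-b$ compensates for this. By (3.1.4) and the Poincaré and Markov inequalities,
$$P(Z>2-b/2)\le C_q(1+b)^{-q/2}.$$
Apply Hölder's inequality and (3.1.3) with $\beta=\alpha p''$. For $q$ large enough in terms of $\alpha$,
$$\|e^{\alpha Z}\|_{p'}\le e^{\alpha(2-b/2)}+\|e^{\alpha Z}\|_{p''}\,P(Z>2-b/2)^{1/p'-1/p''}\le\frac{C_\alpha}{\sqrt{1+b}}.$$
Finally, with $1/q=1/p-1/p'$,
$$\|e^{\alpha Z}\|_{1,p}\le\|e^{\alpha Z}\|_{p'}\,(1+\|\nabla Z\|_q)\le C_\alpha .$$
This is (3.1.2). ∎

### 3.2 The Tail Bound

We return to the model of Chapter 1.

#### 3.2.1 Theorem

For all means $a_1,a_2\in\chi$, all $m\ge1$, $t\ge0$, $0<\alpha<1$, and all $e\in H$ with $|e|=1$,
$$P(\hat e(\xi')>t)\le C_\alpha e^{-\alpha t^2/2}.$$
In particular, $E\,\hat e(\xi')^2\le C|e|^2$ for every $e\in H$.

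**Proof:** (i) *Finite dimension.* Choose coordinates in which $\gamma$ is standard normal. Fix classes $i,j$ and translate so that $a_i=0$. Put
$$\pi_{ij}(x)=P(\theta'=j,\ \langle e,\xi'\rangle>t\mid\theta=i,\ \xi=x).$$
Write $\lambda(y)=\gamma(B(x,\|y-x\|))$. The mixture gives this ball probability at least $p_i\lambda(y)$.

Let $z=a_j+te$. On the half-space $\langle e,y-a_j\rangle>t$, the density of $N(a_j,I)$ is at most $e^{-t^2/2}$ times the density of $N(z,I)$. Therefore
$$\pi_{ij}(x)\le mp_j\,e^{-t^2/2}\int(1-p_i\lambda(y))^{m-1}\,N(z,I)(dy).$$

Let $\lambda_k=\min\{1,k/(mp_i)\}$. For $0\le\lambda\le1$,
$$(1-p_i\lambda)^{m-1}\le e^{1-mp_i\lambda}\le\sum_{k\ge1}e^{2-k}\,1\{\lambda\le\lambda_k\}.$$
The set $\{y:\lambda(y)\le\lambda_k\}$ is the ball about $x$ with $\gamma$-probability $\lambda_k$. Its $N(z,I)$-probability is $\lambda_k\Lambda_k(x)$, where $\Lambda_k$ is the ratio in Lemma 3.1.1 for $\lambda=\lambda_k$. Hence
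$$\pi_{ij}(x)\le\frac{p_j}{p_i}\,e^{-t^2/2}\sum_{k\ge1}ke^{2-k}\Lambda_k(x).$$

We have $\pi_{ij}\le\pi_{ij}^\alpha$, and the power $\alpha$ is subadditive. Lemma 3.1.1 now gives
$$E\pi_{ij}(\xi)\le C_\alpha(p_j/p_i)^\alpha e^{-\alpha t^2/2}.$$
Multiply by $p_i$ and sum over $i,j$, using $p_i^{1-\alpha}p_j^\alpha\le1$.

(ii) *Infinite dimension.* Take an orthonormal basis $e_1=e,e_2,\dots$ of $H$. The series $\sum_k\hat e_k(\xi)e_k$ converges to $\xi$ almost surely in norm [5].

Replace each of the $m+1$ noise vectors by its $n$-th partial sum. Replace the means by points of $\operatorname{span}(e_1,\dots,e_n)$ that converge to them. The first coordinates of the noise vectors do not change. Since there are no ties, the index of the nearest neighbor is almost surely unchanged for all large $n$. The result follows from (i) and Fatou's lemma. ∎

For $m=1$, the variable $\hat e(\xi')$ is standard normal. So the theorem fails for every $\alpha>1$.

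## 4 The Evaluation of $R_m-R_\infty$

In this chapter we show that the term of (1.4.2) that is linear in $\delta$ is of second order. No expansion in $m$ is used.

### 4.1 A Comparison of Two Nearest Neighbor Laws

Let $P$ and $Q$ be equivalent probability measures. Suppose each point has a nonnegative length, whose distribution under both measures is continuous and unbounded. Let $P^*$ and $Q^*$ be the laws of the shortest of $m$ independent points drawn from $P$ and $Q$, respectively.

#### 4.1.1 Lemma

Let $m\ge3$ and $\psi=|\log(dQ/dP)|$. For $\phi,\psi\in L^2(P^*+Q^*)$,
$$\Big|\int\phi\,d(P^*-Q^*)\Big|\le7\,\|\phi\|_{L^2(P^*+Q^*)}\,\|\psi\|_{L^2(P^*+Q^*)}.$$

**Proof:** Let $F(r)$ and $G(r)$ be the probabilities under $P$ and $Q$ that the length exceeds $r$. We regard functions of the length also as functions of the point. Then
$$dP^*=mF^{m-1}dP,\qquad dQ^*=mG^{m-1}dQ.$$
Put $z=G/F$ and $N=(1-z^m)_+$. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,
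$$(P^*-Q^*)_+\le(\psi+N)P^*.\tag{4.1.1}$$

We estimate $A=\int N^2dP^*$. The function $N$ is continuous, bounded and locally of bounded variation, with $N(0)=0$. We integrate by parts on $[0,R]$ and let $R\to\infty$, so the boundary terms below vanish. In particular $A=2\int NF^m\,dN$.

Where $N>0$,
$$F^m\,dN=mG^{m-1}(dF-dG)+z^{m-1}(1-z)\,d(-F^m).$$
Here $dF-dG$ is the image of $Q-P$ under the length, and $Q-P\le\psi Q$. Also $z^{m-1}(1-z)\le N/m$. It follows that
$$A\le2\int N\psi\,dQ^*+\frac2mA.$$
Furthermore
$$\int N^2dQ^*=\int G^m\,d(N^2)=\int F^m(1-N)\,d(N^2)=\int\Big(N^2-\tfrac23N^3\Big)dP^*\le A.$$
For $m\ge3$, the Cauchy–Schwarz inequality therefore gives $\sqrt A\le6\|\psi\|_{L^2(Q^*)}$.

Insert this in (4.1.1), and add the corresponding bound with $P$ and $Q$ exchanged. The left side of the lemma is at most
$$\int|\phi|\psi\,d(P^*+Q^*)+6\|\phi\|_{L^2(P^*)}\|\psi\|_{L^2(Q^*)}+6\|\phi\|_{L^2(Q^*)}\|\psi\|_{L^2(P^*)}.$$
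The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2 Cancellation of the First-Order Term

#### 4.2.1 Lemma

In the situation of Section 1.4, for $m\ge3$,
$$|R_m-R_\infty|\le C(1+\Delta^2+|\kappa|)\,E\delta^2 .$$

**Proof:** Give a pair $(s,y)\in\mathbb R\times\chi$ the length $\|su+y\|$. Fix $t$. Let $P_w$ be the law of $(T-t,W-w)$, and let $Q_w$ be the law of $(t-T,W-w)$.

Given $X=tu+w$, the variable $\delta$ is distributed as the coordinate $s$ under $P_w^*$. Since $W$ is symmetric and independent of $T$, the measure $Q_w$ is the image of $P_{-w}$ under negation. Negation preserves length, so
$$\int s\,dQ_w^*=-\int s\,dP_{-w}^*,\qquad\int s^2\,dQ_w^*=\int s^2\,dP_{-w}^*.$$
By (1.4.1),
$$\Big|\log\frac{dQ_w}{dP_w}\Big|=\Big|\log\frac{\nu(t-s)}{\nu(t+s)}\Big|\le(2|t|+\Delta)|s|.$$
Apply Lemma 4.1.1 with $\phi=s$, and average over the symmetric law of $w$. This gives
$$\big|E[\delta\mid T=t]\big|\le7(2|t|+\Delta)\,E[\delta^2\mid T=t].$$
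Taylor's formula in (1.4.2) now yields
$$|R_m-R_\infty|\le\Big(7\sup_t\,(2|t|+\Delta)\eta'(t)+\tfrac12\sup_t|\eta''(t)|\Big)E\delta^2.$$
Finally, $0\le\eta'(t)\le\Delta e^{-|\Delta t+\kappa|}$. Hence $|t|\eta'(t)\le1+|\kappa|$, $\Delta\eta'\le\Delta^2$ and $|\eta''|\le\Delta^2$. ∎

## 5 Risk and Nearest Neighbor Distances

### 5.1 A Bound for the Risk

#### 5.1.1 Theorem

For all $h\in\chi$, $m\ge1$, $r>0$ and $0<\alpha<1$,
$$R_m\le C_\alpha e^{-\alpha\Delta(r)^2/8}+P(d_m>r).$$

**Proof:** We may assume $\Delta(r)>0$. Let $0<c<\Delta(r)$. The closed convex set $c\mathcal K+B(0,r)$ does not contain $h$. By the Hahn–Banach theorem there is $\ell\in\chi^*$ with
$$E\ell(\xi)^2=1,\qquad \ell(h)>c+r\|\ell\|_*.$$
If $\theta'\ne\theta$, then $X'-X=\pm h+\xi'-\xi$. If also $d_m\le r$, it follows that $|\ell(\xi')|+|\ell(\xi)|>c$. One of these two terms then exceeds $c/2$.

By Theorem 3.2.1, applied to $\pm\ell$, and the normal tail bound for $\ell(\xi)$, this has probability at most $C_\alpha e^{-\alpha c^2/8}$. Let $c\uparrow\Delta(r)$. ∎

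For equal priors, put $R^\star(r)=1-\Phi(\Delta(r)/2)$, where $\Phi$ is the standard normal distribution function. This is the largest Bayes risk obtainable by moving one mean a distance at most $r$. Applying the theorem with a slightly larger $\alpha$ gives
$$R_m\le C_\alpha R^\star(r)^\alpha+P(d_m>r).$$
Since $R_m\ge R^\star$, no exponent $\alpha>1$ is possible. To see this on the real line, let $m\to\infty$, then $r\to0$, and then $\Delta\to\infty$.

### 5.2 A Second-Order Bound

#### 5.2.1 Theorem

If $0\ne h\in H$ and $m\ge3$, then
$$|R_m-R_\infty|\le C(1+\Delta^2)(1+\Delta^2+|\kappa|)\;\omega\Big(\sqrt{Ed_m^2}\Big)^2 .$$
If $\hat u$ is continuous, the last factor is at most $\|\hat u\|_*^2\,Ed_m^2$.

**Proof:** Let $r=\sqrt{Ed_m^2}$, and give $H\times\chi$ the norm $\max(|f|,\|x\|/r)$. On the diagonal, the functional $(f,f)\mapsto\langle u,f\rangle$ has norm $\omega(r)$. A Hahn–Banach extension provides $e\in H$ and $\ell\in\chi^*$ with
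$$\hat u=\hat e+\ell,\qquad|e|+r\|\ell\|_*=\omega(r).$$
Then
$$\delta=\ell(X'-X)+\hat e(\xi')-\hat e(\xi)+\langle e,a_{\theta'}-a_\theta\rangle .$$
By Theorem 3.2.1,
$$\sqrt{E\delta^2}\le r\|\ell\|_*+(C+\Delta)|e|\le C(1+\Delta)\,\omega(r).$$
Substitute this in Lemma 4.2.1. The last assertion follows from the definition of $\omega$. ∎

#### 5.2.2 Corollary

In the model of Chapter 1, $R_m\to R_\infty$ for all means and every norm.

**Proof:** The case $h=0$ is trivial. By dominated convergence, $Ed_m^2\to0$.

If $0\ne h\in H$, then $\omega(r)\le|e|+r\|\ell\|_*$ whenever $\hat u=\hat e+\ell$. Since $|e|$ can be made arbitrarily small, $\omega(r)\to0$ as $r\to0$. Apply Theorem 5.2.1.

If $h\notin H$, then $\Delta(r)\to\infty$ as $r\to0$, because each set $c\mathcal K$ is closed. Apply Theorem 5.1.1. ∎

### 5.3 Covering Numbers for Unbounded Support

Put $\varphi(r)=-\log\gamma(B(0,r))$. Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ needed to cover $\mathcal K$. We use two known results.

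The first is due to Dereich and Lifshits [12, proof of Lemma 4.1]. If $\varphi(r)\ge\log2$ and $t\ge0$, then
$$P\Big(-\log\gamma(B(\xi,2r))>\varphi(r)+\tfrac12\big(t+\sqrt{2\varphi(r)}\big)^2\Big)\le e^{-t^2/2}.\tag{5.3.1}$$

The second is due to Kuelbs and Li [15] and Li and Linde [17]. For $0<s<2$,
$$\log\mathcal N(\varepsilon)=O(\varepsilon^{-s})\quad\Longrightarrow\quad\varphi(r)=O\big(r^{-2s/(2-s)}\big).\tag{5.3.2}$$

#### 5.3.1 Corollary

Fix the model, and suppose $\log\mathcal N(\varepsilon)=O(\varepsilon^{-s})$ for some $0<s<2$. Put $\varepsilon_m=(\log m)^{-(2-s)/(2s)}$.

(a) If $0\neq h\in H$, then $R_m-R_\infty=O(\omega(\varepsilon_m)^2)$.

(b) There is a constant $K$, depending on $\gamma$ and the norm, such that for every $h$ and all large $m$,
$$R_m\le C\exp\big(-\Delta(K\varepsilon_m)^2/9\big)+2m^{-1/8}.$$

**Proof:** For $m\ge2^{12}$, choose $r$ with $\varphi(r)=\frac1{12}\log m$. By (5.3.2), $r=O(\varepsilon_m)$.

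Take $t^2=\frac14\log m$ in (5.3.1). Outside an event of probability $m^{-1/8}$, we have $\gamma(B(\xi,2r))\ge m^{-1/2}$. Counting only training patterns from the class of $X$, we obtain
$$P(d_m>2r)\le m^{-1/8}+\sum_ip_ie^{-p_i\sqrt m}\le2m^{-1/8}.$$
Theorem 5.1.1 gives (b).

The variable $d_m$ is at most $\|X-X^{(1)}\|$, which has a finite fourth moment. Hence
$$Ed_m^2\le4r^2+O(m^{-1/16})=O(\varepsilon_m^2).$$
Since $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, Theorem 5.2.1 gives (a). ∎

#### 5.3.2 Example

Let $\xi$ be Brownian motion, viewed in the space of continuous functions on $[0,1]$ that vanish at $0$, with the supremum norm. Here $|f|^2=\int_0^1f'^2$ and $\log\mathcal N(\varepsilon)=O(1/\varepsilon)$ [15]. Thus $\varepsilon_m=(\log m)^{-1/2}$.

Suppose $h\ne0$ and $h'$ is Hölder continuous of order $0<\beta\le1$. Smoothing $h'$ at scale $r$ gives a function $g$ with $\sup|h'-g|=O(r^\beta)$ and $\sup|g'|=O(r^{\beta-1})$. Integration by parts gives
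$$\langle h,f\rangle=\int_0^1(h'-g)f'+g(1)f(1)-\int_0^1g'f .$$
So $\omega(r)=O(r^\beta)$, and
$$R_m-R_\infty=O\big((\log m)^{-\beta}\big).$$
For $\beta<1$, the discriminant $\int h'\,dX$ need not be continuous.

Suppose instead that $h(t)=t^\beta$ with $0<\beta<1/2$. The classes are then singular. Use $|f(t)|\le\sqrt t\,|f|$ at the point where $t^\beta=2r$. This gives $\Delta(r)^2\ge c\,r^{2-1/\beta}$ for $r\le1/2$, and therefore
$$R_m\le C\exp\big(-c'(\log m)^{1/(2\beta)-1}\big)+2m^{-1/8}$$
for large $m$. Here $c,c'>0$ depend on $\beta$. For $\beta<1/4$ the risk is $O(m^{-1/8})$, although the dimension is infinite.

### 5.4 Lower Bounds

Let $p_1=p_2=1/2$ and $0\ne h\in H$. Suppose that $\hat u$ is continuous and that
$$\|tu+w\|=\max(|t|,\|w\|)\qquad\text{whenever }\hat u(w)=0.\tag{5.4.1}$$
Every norm for which $\hat u$ is continuous is equivalent to one of this form. Under (5.4.1),
$$\omega(r)=\min(1,r),\qquad\Delta(r)=(\Delta-r)_+.$$
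Decompose the training patterns as in Section 1.4, and put $d_m^0=\min_j\|W-W^{(j)}\|$. Then $d_m^0\le d_m$.

#### 5.4.1 Lemma

Under these assumptions the following hold.

(a) If $m\ge2$, $r\le1$ and $m\,\gamma(B(0,r))\le1/2$, then $R_m-R_\infty\ge c\,r^2$, where $c>0$ depends only on $\Delta$.

(b) For $z\ge0$,
$$R_m\ge\tfrac12-2e^{-z^2/4}-P(d_m^0\le\Delta+z).$$

**Proof:** (a) Let $\rho$ be the distance to the second nearest neighbor. Given $X$ and $\rho$, the pair $(X',\theta')$ is distributed as a training pair conditioned to lie in $B(X,\rho)$. By (5.4.1) this ball is a product set. So the conditional probability $\eta_\rho(T)$ of $\theta'=2$ satisfies
$$\frac{\eta_\rho(t)}{1-\eta_\rho(t)}=e^{\Delta t}\,\frac{J_\rho(t-\Delta/2)}{J_\rho(t+\Delta/2)},\qquad J_\rho(a)=\int_0^\rho\cosh(as)\,e^{-s^2/2}ds.$$

For $t>0$, the quotient $\cosh((t+\Delta/2)s)/\cosh((t-\Delta/2)s)$ increases in $s$ from the value 1. Hence $J_\rho(t+\Delta/2)/J_\rho(t-\Delta/2)$ is at least 1 and increases in $\rho$.

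The difference of the two hyperbolic cosines is at least $t\Delta s^2$. So for $1\le t\le2$ and $\rho\ge r$, the quotient of the integrals is at least $1+c'r^2$, with $c'>0$ depending only on $\Delta$.

Negative $t$ are symmetric. Therefore the integrand in
$$R_m-R_\infty=E\big[(2\eta(T)-1)(\eta(T)-\eta_\rho(T))\big]$$
is nonnegative, and it is at least $c''r^2$ on $\{1\le T\le2,\ \rho\ge r\}$. By Anderson's inequality,
$$P(\rho\ge r\mid X)\ge1-m\,\gamma(B(0,r))\ge\tfrac12.$$
This proves (a).

(b) Let $j$ be the first index attaining $d_m^0$. It is independent of the labels and the $T$-coordinates. Thus
$$P(\theta^{(j)}\ne\theta)=\tfrac12,\qquad P(|T-T^{(j)}|>\Delta+z)\le2e^{-z^2/4}.$$
If $|T-T^{(j)}|\le d_m^0$, then $X^{(j)}$ is almost surely the nearest neighbor. This proves (b). ∎

For these norms, Theorem 5.1.1 makes the risk small when $d_m$ is typically well below $\Delta$. Part (b) shows that the rule does little better than guessing when $d_m^0$ is typically well above $\Delta$.

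#### 5.4.2 Example

Take $\mathbb R^d$ with $d\ge3$, the identity covariance, the maximum norm, equal priors, and $h\ne0$ along a coordinate axis. Then $Ed_m^2=O(m^{-2/d})$ by [19] and the equivalence of norms. Theorem 5.2.1 and Lemma 5.4.1(a) give
$$R_m-R_\infty\asymp m^{-2/d}.$$

Now take Brownian noise, equal priors, $h(t)=t$, and the norm
$$\|x\|=\max\Big(|x(1)|,\ \sup_t|x(t)-tx(1)|\Big).$$
This norm satisfies (5.4.1) and is within a factor 2 of the supremum norm. The classical small ball estimate for Brownian motion gives $\varphi(r)\asymp r^{-2}$. Corollary 5.3.1 and Lemma 5.4.1(a) give
$$R_m-R_\infty\asymp\frac1{\log m}.$$
Thus the order in Theorem 5.2.1 is attained in both finite and infinite dimension.
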